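# Lower Bounds for Embedding Graph Metrics into Edit Distance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The edit distance ed(x, y) counts the fewest insertions, deletions and substitutions of symbols that turn x into y. It is a basic measure of similarity between sequences, and much effort has gone into approximating it by norms. The first lower bound on the distortion of such an approximation is due to Andoni, Deza, Gupta, Indyk and Raskhodnikova [ADG+03]. They found binary strings whose distances are exactly those of the graph K_{2,n}. A negative type inequality then gave the bound 3/2 − o(1) for l₁ and for the square of l₂.

How far this method goes depends on which graphs occur in the edit metric. A *copy* of a finite metric (V, ρ) with *distortion* c is a family of strings x_v such that

λρ(u,v) ≤ ed(x_u, x_v) ≤ cλρ(u,v)

for some *scale* λ > 0. The copy is *exact* if c = 1. Its *diameter* is its largest edit distance. Graphs are connected and carry their shortest path metric. Two families of candidates suggest themselves:

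- For K_{m,n} the same inequality gives 2 − 1/m − o(1) as n grows. An exact copy of K_{3,n} would therefore raise 3/2 to 5/3.
- Expanders would give unbounded distortion. On experimental grounds, [ADG+03] doubted that expansion could be used.

Later lower bounds took other routes [KN06, KR09]. The l₁ distortion for strings of length d is now known to be exp(Θ(√(log d log log d))) [OR07, Ope26], and we do not improve this estimate. Much less is known about exact copies. The Hamming cube has one, even with constant rate [BDG+25]. The edit metric embeds exactly, up to scale, into the *indel* metric, which forbids substitutions [Tis07]. Bhattacharya, Dey, Goldenberg and Koucký [BDGK24] ask about isometric embeddings between these two metrics, and from large alphabets to the binary one. We know of no earlier example of a finite metric that has no exact copy at any scale.

In this paper we show that the example of [ADG+03] is very nearly the last of its kind. Our lower bounds allow any alphabet, length and scale, and our constructions are binary.

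- **Exact copies.** K_{3,5} has no exact copy, but K_{3,3} has one. This decides all complete bipartite graphs except K_{3,4} and K_{4,4}. Every rational metric on at most six points has an exact copy, so a smallest rational obstruction has seven or eight points.
- **Approximate copies.** K_{3,n} has a copy with distortion 4/3 and diameter 6. Any smaller distortion needs diameter Ω(log n), and diameter O_ε(log n) suffices for distortion 1 + ε. K_{n,n} has the same logarithmic threshold, with 2 in place of 4/3.
- **Expanders.** A triangle-free graph with an exact copy has Laplacian gap at most 4. If its minimum degree is at least 3, its edge expansion is exponentially small in its girth.
- **Indel distance.** The indel metric on strings of length at most four over six letters has no exact copy. Nor does it embed exactly, at any scale, into the binary indel metric. For a single map defined on strings of varying length, this gives negative answers to the indel-to-edit question of [BDGK24] and to the indel form of their alphabet question.

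All the lower bounds come from examining the first position at which several strings disagree. The branching in Claim 1 is in the spirit of the search trees of [GNR03]. The recursion in Claim 2 adapts the errata trees of [CGL04]. Claim 4 combines the use of shifts to form quotients [KN06] with the Z₂-homology cover of a graph [AGS12]. Logarithms are to base 2.

## 2 "Forbidden" subsets of the edit metric

Adding or removing a common prefix or suffix does not change the edit distance. For distinct symbols α and β we have

ed(αx, βy) = 1 + min{ ed(x, βy), ed(αx, y), ed(x, y) }.  (1)

The *head* of a nonempty string x is its first symbol, and x′ denotes the rest of x. To *mark* a family of strings is to append one new symbol to all of them. Afterwards no string is a proper prefix of another. If we mark two or more distinct strings and remove their longest common prefix, we get nonempty strings with the same distances whose heads are not all equal. We call such a family *reduced*.

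Say that u and w are *opposite at v* if ed(u,w) = ed(u,v) + ed(v,w).

**Lemma 2.1.** *Let v, u₁, u₂, u₃ be nonempty strings. If u₁, u₂, u₃ are pairwise opposite at v, then one of them has the same head as v.*

**Proof:** Suppose not. Give u = u_i the first type if ed(u,v) = 1 + ed(u′,v), and the second type otherwise. Two of the three strings, say u and w, have the same type. Put D = ed(u,v) + ed(v,w).

If both have the first type, then

ed(u,w) ≤ 1 + ed(u′,w′) ≤ 1 + ed(u′,v) + ed(v,w′) = D − 1.

If both have the second type, then by (1) there are ū ∈ {u, u′} and w̄ ∈ {w, w′} with ed(ū,v′) = ed(u,v) − 1 and ed(w̄,v′) = ed(w,v) − 1. In each of the four cases,

ed(u,w) ≤ 1 + ed(ū,w̄) ≤ D − 1.

So u and w are not opposite at v, a contradiction. ∎

In a triangle-free graph, any two neighbours of a vertex are at distance 2. Colouring a reduced exact copy by heads gives the following.

**Corollary 2.2.** *A triangle-free graph with at least two vertices and an exact copy has a nonconstant vertex colouring in which every vertex has at most two neighbours whose colour differs from its own.*

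**Theorem 2.3.** *K_{3,5} has no exact copy.*

**Proof:** Call the three vertices on the small side *hubs*, and the others *leaves*. Consider a colouring as in Corollary 2.2. Each hub has the colour of at least three of the five leaves. Any two such sets of leaves meet, so all hubs have the same colour. Each leaf has the colour of at least one hub. Hence the colouring is constant, a contradiction. ∎

**Theorem 2.4.** *Let X consist of the strings of length at most 4, without repeated letters, over a six-letter alphabet. With the indel metric, X has no exact copy. It also has no exact embedding, at any scale, into the binary indel metric.*

**Proof:** Lemma 2.1 also holds for the binary indel metric. There the last term of (1) is absent. Two strings u, w whose heads differ from that of v have equal heads, so equal types give distance at most D − 2.

Join two strings of X if their indel distance is 1. Distinct neighbours of a string are at indel distance 2, by parity. So either embedding would give a colouring as in Corollary 2.2. We show that there is none. Call an edge *mixed* if its ends have different colours.

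Suppose the edge between uw and ucw is mixed, where c is a letter and |ucw| ≤ 2. Say uw is red and ucw is blue. Each of them meets at most one other mixed edge. Among the at least four unused letters there is therefore a letter d such that udw is red, while ucdw and udcw are blue.

Now udw already has two blue neighbours, so udew is red for every unused letter e. Each of ucdw and udcw meets at most one further mixed edge, and at least three letters are unused. So we can choose e such that ucdew, udcew and udecw are all blue. These are three neighbours of the red string udew, a contradiction.

Thus all strings of length at most 2 have one colour. A string of length 3 or 4 has at least three shorter neighbours, so by induction it has that colour too. ∎

## 3 Lower bounds for approximate copies

**Theorem 3.1.** *Every copy of K_{3,n} with distortion less than 4/3 has diameter at least (log n)/12.*

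The proof shows that the approximate medians of three strings lie in few clusters.

**Claim 1.** *Let h₁, h₂, h₃ be strings, let Π be the sum of their three pairwise distances, and put σ(b) = Σ_i ed(b,h_i). For every integer s ≥ 0, the set M = {b : σ(b) ≤ s} can be covered by at most 16^s sets of diameter at most 2s − Π.*

**Proof:** We use induction on s, for all alphabets at once. If s = 0 and M is nonempty, then M has one element and Π = 0.

Let s ≥ 1, and mark the h_i and the members of M. If the h_i are not all equal, let P be their longest common prefix, and let γ_i be the symbol that follows P in h_i. A *hub move* deletes γ_i, replaces it by γ_j, or inserts γ_j before it, for some i and some j ≠ i. There are at most 15 hub moves, and they do not depend on b. We show that each b ∈ M satisfies one of the following:

(a) some hub move lowers σ(b);

(b) there is a string b\* with ed(b,b\*) ≤ 1 and σ(b\*) ≤ s − 1.

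This suffices. A hub move lowers Π by at most 2. So the strings helped by a given move are covered by 16^{s−1} sets of diameter at most 2(s−1) − (Π−2). The strings b\* are covered by 16^{s−1} sets of diameter at most 2(s−1) − Π, and passing back from b\* to b adds at most 2.

If b equals all the h_i, then (b) is trivial. Otherwise remove the longest common prefix of the four strings. Let β be the head of b.

*Case 1: the h_i have a common head γ ≠ β.* Suppose that ed(b,h_i) = 1 + ed(b′,h_i′) for some i. Replace β by γ. The new distances are ed(b′,h_j′). By (1) none exceeds the old one, and the i-th is smaller.

If there is no such i, then by (1) each distance is lowered either by deleting β or by inserting γ before it. One of these two edits lowers two distances, and it raises the third by at most 1. So (b) holds in Case 1.

*Case 2: the heads of the h_i are not all equal.* The prefix removed was then P. If β = γ_j for some j, choose i with γ_i ≠ β. Each term of (1) for the pair b, h_i corresponds to a hub move, so (a) holds.

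Suppose that β differs from every γ_i. If ed(b,h_i) = 1 + ed(b,h_i′) for some i, then (a) holds again. Otherwise each distance equals 1 + ed(b′,h_i) or 1 + ed(b′,h_i′). If the first form occurs, deleting β lowers one distance and raises none. If it does not occur, replacing β by γ₁ does the same. So (b) holds. ∎

**Proof of Theorem 3.1:** Let k be the largest distance between a hub and a leaf. Since the distortion is below 4/3, any two hubs, and any two leaves, are more than 3k/2 apart. Apply Claim 1 to the hubs with s = 3k. The covering sets have diameter less than 6k − 9k/2 = 3k/2, so each contains at most one leaf. Hence n ≤ 16^{3k}. ∎

When both sides are large, the constant 4/3 rises to 2. We also get a bound on the additive error that does not depend on the scale.

**Theorem 3.2.** *Let n ≥ 2. Every copy of K_{n,n} with distortion less than 2 has diameter at least (log n − 14)/10. Moreover, if strings reproduce λ times the metric of K_{n,n} with additive error at most E < λ/2, then E ≥ (log n − 14)/30.*

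We consider indexed families of strings, with repetitions allowed. Let sep(A) be the least distance between two members of A, or ∞ if |A| ≤ 1. Let e_k(A,B) be the number of pairs in A × B at distance at most k.

**Claim 2.** *Let 0 ≤ t ≤ k and L ≥ 0 be integers, and let N = |A| + |B| ≤ 2^L. If sep(A) + sep(B) > 4k − 2t, then e_k(A,B) ≤ g(t,L)·N, where g(t,L) = 8^t·binom(L+t, t).*

**Proof:** We use induction on t + L. The case L = 0 is trivial. If t = 0, one family has separation above 2k. Each member of the other family is then in at most one pair, so e_k ≤ N.

Let t, L ≥ 1. Mark all the strings, sort them lexicographically, and split the list into two halves of size at most 2^{L−1}. Pairs within a half contribute at most g(t,L−1)·N.

Let z be the last string of the first half, and let p(x) be the length of the longest common prefix of x and z. For x ≠ z write x = Pαy, where |P| = p(x), and let γ be the symbol that follows P in z. Define

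x¹ = Py,  x² = Pγy,  x³ = Pγαy.

For x = z put x^j = x. Applying these maps to all members gives families A^j and B^j. Each map lowers the separation by at most 2.

Take a pair (a,b) from different halves, at distance at most k. If a = b, the pair is counted by e_{k−1}(A,B). Otherwise the longest common prefix of a and b has length min{p(a), p(b)}, and (1) gives three cases:

- If p(a) < p(b), then ed(a^j, b) ≤ k − 1 for some j.
- If p(b) < p(a), then ed(a, b^j) ≤ k − 1 for some j.
- If p(a) = p(b), then neither string is z, and one of ed(a¹,b), ed(a,b¹), ed(a¹,b¹) is at most k − 1.

For the very last possibility, let A_p and B_p consist of the members x ≠ z with p(x) = p. Two strings of A_p can be recovered from their images by inserting one symbol after the same prefix. So sep(A_p¹) ≥ sep(A) − 1, and likewise for B. The pairs from different halves therefore number at most

e_{k−1}(A,B) + Σ_j e_{k−1}(A^j,B) + Σ_j e_{k−1}(A,B^j) + Σ_p e_{k−1}(A_p¹,B_p¹).

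In every term the two separations sum to more than 4(k−1) − 2(t−1). The families in the last sum have total size at most N. By induction the whole expression is at most 8g(t−1,L)·N. Finally, g(t,L−1) + 8g(t−1,L) = g(t,L). ∎

**Proof of Theorem 3.2:** Let k be the largest distance between the two sides, and let 2k − s be the smallest distance within a side. The triangle inequality gives s ≥ 0. Either hypothesis gives s < k, and the second also gives s ≤ 3E.

Apply Claim 2 with t = s + 1 and L = ⌈log 2n⌉. Since binom(L+t,t)·(1/4)^t·(3/4)^L ≤ 1, we have

binom(L+t,t) ≤ 4^t·2^{L/2} ≤ 4^t·2√n.

Hence n² ≤ 32^t·4n^{3/2}, which gives log n ≤ 10s + 14. Both assertions follow. ∎

The constants 4/3 and 2 are best possible, and so is the order log n.

**Theorem 3.3.** *Over the binary alphabet:*

1. *K_{3,n} has a copy with distortion 4/3 and diameter 6.*
2. *K_{n,n} has a copy with distortion 2 and diameter 2.*
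3. *For every ε > 0, K_{n,n} (and hence K_{3,n}) has a copy with distortion at most 1 + ε and diameter O_ε(log n).*

Call a matrix *realizable* if it is the edit distance matrix of binary strings, not necessarily distinct. Cut semimetrics are realizable by the strings 0 and 1, and K_{2,n} is realizable by [ADG+03]. A *tag* is a word τ_j = 10^j1 with j ≥ 2. A substring is *intact* in an alignment if it is copied with no edit inside it. One edit spoils at most one of a set of disjoint substrings.

**Claim 3.** *A sum of realizable matrices is realizable.*

**Proof:** Let the strings x_v and y_v have length at most R, where R ≥ 1. Put S = τ_{R+1}⋯τ_{3R+1}. Each of these tags occurs exactly once in x_vSy_v. An optimal alignment of x_uSy_u with x_vSy_v costs at most 2R, so some tag is intact and is matched to its own copy. Split the alignment there and remove the common parts. Its cost is at least ed(x_u,x_v) + ed(y_u,y_v). The reverse inequality is clear. ∎

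**Claim 4.** *Let ρ be an integer metric on a finite set V with |V| ≥ 3, and let ε > 0. There are an integer N ≥ 1 and a realizable matrix D with Nρ ≤ D ≤ Nρ + εN.*

**Proof:** Identify edge sets of the complete graph on V with vectors over F₂, and let W = Σ_e ρ(e). For an edge set g, let y(g) ∈ {0,1}^W repeat the bit g_e exactly ρ(e) times. Define a block

F(g) = S₀ y₁ S₁ ⋯ y_W S_W,  where y = y(g).

Here each S_i is a fixed concatenation of W tags, and no tag is used twice. Let b be the length of a block.

Fix a root in V. Let c_v be the edge from the root to v, and let c_v = 0 for the root. Let z₀, …, z_{r−1} be a basis of the cycle space. Take a large integer T and put N = T^r. For 0 ≤ t < N with base-T digits t_i, put ζ(t) = Σ_i (t_i mod 2) z_i. Define

x_v = F(c_v + ζ(0)) F(c_v + ζ(1)) ⋯ F(c_v + ζ(N−1)).

*Upper bound.* Let u ≠ v. The set c_u + c_v + {uv} lies in the cycle space. So it equals ζ(s) for some s with digits in {0,1}, and s ≤ 2N/T. Align block t of x_u with block t + s of x_v. If t has no digit equal to T − 1, these blocks differ in exactly ρ(u,v) bits. There are at most rN/T other values of t, and any two blocks differ in at most W bits. The total cost is at most Nρ(u,v) + (rW + 4b)N/T, which suffices for large T.

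*Lower bound.* It is enough to show that each block F(g) of x_u is at distance at least ρ(u,v) from every substring of x_v. Suppose an alignment costs less than ρ(u,v), and so less than W. Then every S_i contains an intact tag.

A tag occurs in x_v only at its own place within a block. So the displacements of the intact tags are congruent modulo b. They also differ by less than W < b, so they are equal. Thus all intact tags land in one block F(g̃) of x_v.

Whenever y(g) and y(g̃) differ in bit i, there is an edit between the intact tags of S_{i−1} and S_i. The cost is therefore at least the ρ-weight of g + g̃. This edge set has odd degree exactly at u and v, so it contains a path between them. Its weight is at least ρ(u,v), a contradiction. ∎

**Proof of Theorem 3.3:** For part 1, form three realizations of K_{2,n}. In the i-th, hub i plays one of the two hubs, and the remaining hubs both play the other. Add these three matrices and the three cuts that isolate a single hub. Hubs are then at distance 4 from leaves, and all other distances are 6.

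For part 2, add the cuts that isolate a single vertex.

For part 3, we may assume ε < 1. Put q = ⌈2/ε⌉ and apply Claim 4 to K_{q,q}. By Hoeffding's inequality there are n words of length ℓ = O(ε^{−2} log n) over q letters, any two of which agree in at most εℓ places. Label each side of K_{n,n} by these words. Each coordinate gives a map to K_{q,q}, and we add the ℓ resulting matrices. Distances between the sides lie in [Nℓ, (1+ε)Nℓ]. Distances within a side lie in [2(1−ε)Nℓ, 2(1+ε)Nℓ]. Since N depends only on ε, the result follows after rescaling ε. ∎

## 4 Consequences for expanders and small metrics

**Expanders.** The edge expansion of a graph is the minimum of |∂S|/|S| over nonempty sets S containing at most half of the vertices. Here ∂S is the set of edges leaving S.

**Theorem 4.1.** *Let G be a triangle-free graph with at least two vertices and an exact copy. Then the second smallest eigenvalue of its Laplacian is at most 4. If G has minimum degree at least 3 and girth at least 4r + 4, for an integer r ≥ 1, then its edge expansion is at most 2^{1−r}.*

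**Proof:** Let S be a smallest head class of a reduced copy. Corollary 2.2 gives |∂S| ≤ 2|S|. The Rayleigh quotient of the centred indicator of S is |V||∂S|/(|S||V∖S|) ≤ 4.

Under the second hypothesis, every ball of radius r + 1 is an isometric subtree. For w ∈ S, let T_w be the tree of vertices reachable from w within S in at most r steps. At most two edges of ∂S meet T_w. Otherwise the outer ends of three such edges would be pairwise opposite at a vertex of T_w, contrary to Lemma 2.1.

Let e ∈ ∂S have inner end v. At least two other branches leave v, and in one of them no edge of ∂S meets T_v. Hence |T_v| ≥ 2^r. The edge e meets T_w for every w ∈ T_v. Double counting gives 2^r|∂S| ≤ 2|S|. ∎

Some restriction on triangles is necessary, since complete graphs have exact copies.

**Metrics without opposite points.** Equalities in the triangle inequality are the only source of obstructions for rational metrics.

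**Theorem 4.2.** *A rational metric on at least three points whose triangle inequalities are all strict has an exact binary copy.*

**Proof:** Let J have all off-diagonal entries equal to 1, and let I_{uv} be the indicator matrix of the pair {u,v}. The matrix 2J is a sum of cuts. The matrix 2J − I_{uv} is also realizable: send u to 0, v to 1 and every other point to the empty string, then add the cuts isolating each of those other points.

Scale ρ so that ρ − 2J is an integer metric. Claim 4 with ε = |V|^{−2} gives a realizable matrix D = N(ρ − 2J) + Δ. Here Δ is a nonnegative integer matrix whose entries sum to at most N. So 2NJ − Δ is a sum of N matrices of the forms 2J and 2J − I_{uv}. Adding it to D realizes Nρ. ∎

**Small metrics.** The appendix proves that K_{3,3} has an exact binary copy. This gives the following.

**Theorem 4.3.** *Every rational metric on at most six points has an exact binary copy.*

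**Proof:** We use the known list of extreme rays of the cone of semimetrics on six points [Avi80, Gri92]. There are 296 of them:

- 31 cuts;
- 150 copies of K_{2,3} with one point doubled;
- 15 copies of K_{2,4};
- 10 copies of K_{3,3};
- 90 copies of K_{3,3} with one edge removed.

Cuts and K_{2,n} are realizable, and so is a multiple of K_{3,3}. The last graph is realized by the strings 0, 010, 101, 01, 10, 0101. A rational metric is a nonnegative rational combination of extreme rays. Clear denominators and apply Claim 3. ∎

**What remains open.** We have not decided K_{3,4} or K_{4,4}, both of which satisfy the condition of Corollary 2.2. We also leave open the alphabet question of [BDGK24] for the edit metric itself.

## A An exact copy of K_{3,3}

**Theorem A.1.** *K_{3,3} has an exact binary copy with scale 240.*

**Proof:** Label the vertices by Z₆, with i adjacent to i ± 1 and i + 3. The strings will be long enough that an alignment has to choose a global shift. A pair at graph distance 2 will have two competing shifts, and the parameters make them equally expensive.

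**The strings.** Number positions from 0. The *background* has bit ⌊t/2⌋ mod 2 at position t, so it reads 00110011…. A *break* at p complements every position from p onward. A *flip* at p complements position p only. Inserting two symbols, or deleting two symbols, can create or remove a break.

Put B = 600000. For j ∈ Z₆, the *cell* W_j is the background of length 7B + δ_j with the following changes. A dash in the table means that the break is absent.

- There are breaks at 2B + L_j and 5B + R_j.
- There are flips at 3B + a_j and 4B + a_j, called *anchors*.
- There are flips at all t ∈ [0,B) with t ≡ 20(1−j) (mod 60), and at all 7B + δ_j + t with t ∈ [−B,0) and t ≡ −20j (mod 60). These are called *teeth*.

| j | δ_j | L_j | a_j | R_j |
|---|---|---|---|---|
| 0 | 0 | – | 0 | – |
| 1 | 2 | 0 | −18 | – |
| 2 | 0 | −20 | −38 | 0 |
| 3 | 0 | −40 | 2 | −20 |
| 4 | 2 | – | −16 | −38 |
| 5 | 0 | – | −36 | – |

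We have δ_j = 2 exactly when W_j has one break. So the background and the teeth continue periodically from W_j into W_{j+1}. Put

x_i = W_i W_{i+1} ⋯ W_{i+59},

and divide its 60 cells into 20 *groups* of three consecutive cells.

It suffices to show that adjacent vertices are at distance at most 240 and that ed(x_i, x_{i+2}) ≥ 480. The triangle inequality then forces equality throughout. The *offset* of a matched symbol is its position in the second string minus its position in the first. Both are measured from the starts of corresponding cells.

**Upper bounds.** For j = 0, 1, 2, turn W_j into W_{j+3} by inserting two symbols near 2B and deleting two near 5B. The anchors match because a_{j+3} = a_j + 2. Hence ed(x_i, x_{i+3}) ≤ 4·60 = 240.

To turn x_i into x_{i+1}, delete the first 20 symbols and append 20 at the end. Every cell is entered at offset −20, and W_j is changed into W_{j+1} as follows:

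- For j = 0, 3, insert two symbols near 2B.
- For j = 1, 4, delete two symbols near 5B.
- For j = 2, 5, use four substitutions to move the anchors.

The table shows that all other breaks and anchors then match. The teeth match too, except for one near B when j ≡ 1 (mod 3) and one near 6B when j ≡ 0 (mod 3). Each group costs 2 + 2 + 4 + 2 = 10, and the total is 40 + 200 = 240.

**Lower bound.** Suppose an alignment of x_i with x_{i+2} costs less than 480. Corresponding cells, W_j and W_{j+2}, start within 2 positions of each other.

In each cell of x_i, and for each k = 0, …, 6, choose an intact window of length 200 inside [(k+¼)B, (k+¾)B]. Let o_k be its offset, so that |o_k| < 500. Let c_k be the cost of the alignment between windows k − 1 and k. Then c_k ≥ |o_k − o_{k−1}|.

The *outer offsets* of the cell are o₀ and o₆ − (δ_{j+2} − δ_j). The second is simply the offset measured from the ends of the cells. Near the teeth, the word 101 occurs only at a tooth. So both outer offsets are congruent to 20 modulo 60. Also, o_k is 0 or 2 modulo 4, according as the two cells together have an even or odd number of breaks before window k.

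We need four local facts.

(i) *If exactly one of the two cells has a break near kB, then c_k ≥ 2.* This follows from the congruences modulo 4.

(ii) *For k = 3, 4, we have c_k ≥ 2 unless o_{k−1} = o_k = a_{j+2} − a_j.* Unequal offsets differ by at least 4. If they are equal but have another value, the two pieces have equal length and differ in exactly two places. For j = 0, …, 5, the values of a_{j+2} − a_j are −38, 20, 22, −38, 16, 18.

(iii) *If both cells have a break near kB and o_{k−1} ≥ −1, then c_k ≥ 4.* This situation arises only for (j,k) = (1,2) and (2,5), where matching the breaks would need offset −40 or −38. We may assume o_{k−1} = o_k. The two pieces then have equal length and are complementary along at least 37 consecutive positions. With at most three edits, no symbol is displaced by more than 1, and some four consecutive symbols well inside this stretch are intact. But four background symbols match the complemented background only at a shift congruent to 2 modulo 4.

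(iv) *Suppose all outer offsets of a group equal o. If o = 20, then c₁ ≥ 1 for j ≡ 2 and c₆ ≥ 1 for j ≡ 1 (mod 3). If o ≠ 20, the costs c₁ and c₆ sum to at least 4 over the group.* Indeed, c₁ = 0 requires that the half-open interval with endpoints B − o and B contain no number congruent to 20(1−j) modulo 60. Similarly, c₆ = 0 requires that the one with endpoints −B − o and −B contain no number congruent to −20j. For o = 20 this gives the stated values of j. For o ≠ 20 we have |o| ≥ 40, so each interval rules out at least two of the three cells.

Consider a group whose outer offsets all equal o. We claim that it costs at least 20, and at least 22 if o = 20. We may assume that it costs at most 21, so that every o_k is within 21 of o.

First let o ≠ 20, so o ≤ −40 or o ≥ 80. The cell with j ≡ 0 (mod 3) has c₂ + c₅ ≥ 4 by (i). Each of the other two has c₂ + c₅ ≥ 2 by (i) and c₃ + c₄ ≥ 4 by (ii). Together with (iv), this gives 4 + 6 + 6 + 4 = 20.

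Now let o = 20. The four facts give these bounds:

- For j = 0, 3, each of c₂, c₃, c₄, c₅ is at least 2.
- For j = 1, we have c₂ ≥ 4, c₅ ≥ 2 and c₆ ≥ 1.
- For j = 2, we have c₁ ≥ 1, c₂ ≥ 2 and c₅ ≥ 4.
- For j = 4, we have c₅ ≥ 2 and c₆ ≥ 1. Also c₁ + ⋯ + c₄ ≥ 4, since either both anchors cost 2 or the offset moves from o₀ = 20 to 16.
- For j = 5, we have c₁ ≥ 1 and c₂ ≥ 2. Also c₃ + ⋯ + c₆ ≥ 4, since either both anchors cost 2 or the offset moves from 18 to o₆ = 22.

The group therefore costs at least 8 + 7 + 7 = 22, which proves the claim.

Finally, the alignment pays at least the absolute value of the first outer offset before the first window. It pays at least that of the last outer offset after the last window. If all outer offsets equal 20, the total is at least 40 + 20·22 = 480. If they all equal some other value, the total is at least 80 + 20·20 = 480.

Otherwise the sequence of outer offsets changes value m ≥ 1 times. Each change costs at least 58, so the cost between the first and last windows is at least 400 + 38m. If m ≥ 2, the two ends add at least 40. If m = 1, they have different offsets and add at least 60. In both cases the total exceeds 480. This contradicts the assumption that the alignment costs less than 480. ∎
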